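# Saturation of Dirichlet Process Mixtures of Compactly Supported Kernels on Manifolds

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Dirichlet process mixtures of Pelletier's kernel have large support on any compact Riemannian manifold. We show that their rate of convergence is nevertheless limited, however smooth the strictly positive true density may be. We treat kernels that vanish to a finite order $s$ at the edge of their support, such as the Epanechnikov kernel ($s=1$). For the location mixture in dimension $d\ge2$, with bandwidths at most a quarter of the injectivity radius, the root average Kullback-Leibler risk of the Bayes estimate cannot be $O(n^{-a})$ for $a>\frac14+\frac{2s+1}{4d+8s}$. This holds at every sufficiently smooth density, for every base measure and bandwidth prior. Under a mild prior mass condition, every $a<\frac14+\frac{2s+1}{8d+8s+4}$ is attained at $C^\infty$ densities. Under the same condition, the location-scale mixture is minimax up to a logarithm for Hölder smoothness below $d(s+1)$. With the Epanechnikov kernel, its posterior contraction rate is exactly $(\log n/n)^{2/5}$ at every density of smoothness above $2d$.

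*Key words and phrases.* Compact manifold; Planar shape space; Dirichlet process mixture; Posterior contraction rate; Lower bound; Saturation.

## 1. Introduction

Directions and shapes take values in compact manifolds, where there is no canonical substitute for the normal kernel. Pelletier [18] gave a kernel that can be written down on any such manifold $M$ of dimension $d$:

$$(1.1)\qquad K(x;\mu,\sigma)=\sigma^{-d}\,\mathcal X\big(d_g(x,\mu)/\sigma\big)\big/G_\mu(x).$$

Here $d_g$ is the geodesic distance and $G$ the volume density. The profile $\mathcal X$ has compact support, which keeps the kernel inside a normal neighborhood. Bhattacharya and Dunson [4] built location and location-scale mixture priors from (1.1) and established their Kullback-Leibler (KL) property, and hence weak consistency. Later they gave conditions for strong consistency of kernel mixtures on compact metric spaces [5].

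The Euclidean theory suggests that much more should hold. Normal location mixtures attain the minimax rate $n^{-\beta/(2\beta+d)}$, up to logarithms, for every Hölder smoothness $\beta$ (Kruijer et al. [16], Shen et al. [20]). Adaptive rates are also known for normal mixtures near a submanifold (Berenfeld et al. [3]) and for sieve priors on compact spaces (Binette and Guillotte [7]). For location-scale mixtures, the upper bound of Canale and De Blasi [9] is slower than the rate for location mixtures. Naulet and Rousseau [17] compare upper bounds for the two types in regression. We know of no published rate, upper or lower, for the mixtures of (1.1) proposed in [4].

This article shows that, for the usual compactly supported profiles, the results of [4] cannot be improved to adaptation over all $\beta$. The location mixture, for which [4] develops a sampler, has rate exponent $\frac14+\Theta(1/d)$ at every positive $C^\infty$ density, including the uniform one, under the assumptions of Theorem 2.2. The location-scale mixture does polynomially better when $d\ge4$. For the Epanechnikov profile and smoothness above $2d$, we find its exact rate, including the logarithm. That rate does not depend on the dimension.

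The reason is geometric. Each kernel has a crease along a geodesic sphere, and a Dirichlet process pays for each component that it uses. Concentric kernels with different bandwidths can smooth out a crease by a one-dimensional quadrature. Kernels with a common bandwidth cannot be arranged in this way.

Castillo [10] proved lower bounds on posterior rates for Gaussian process priors. Our bound for location mixtures is closer to discrepancy theory. Beck's bound [2] averages over the radius, and Bilyk et al. [6] obtain sharp bounds on spheres for certain special radii. Because the posterior selects the bandwidth, we need a bound uniform over all radii and all weights. We obtain it from a Riesz energy and the decay of oscillatory integrals on spheres, a combination that goes back to Falconer [13].

Our upper bounds use the randomized moment matching of Bourgain and Lindenstrauss [8], and the division of a budget among scales of DeVore and Ron [11] and Hangelbroek and Ron [15]. The passage to posteriors follows Ghosal et al. [14], with the sieve of [20] and the chain rule as used by Barron [1]. We modify the tests so that no upper bound on the prior probability of small bandwidths is needed.

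Section 2 states the results on a general manifold. Section 3 specializes them to spheres and planar shapes. The main proofs are in the Appendix.

## 2. Rates of convergence on a general manifold

Let $M$ be a smooth compact connected Riemannian manifold without boundary, with volume measure $V$ and injectivity radius $r_*$. On $\{d_g(x,\mu)<r_*\}$, the function $G_\mu(x)$ is smooth, positive and symmetric in $(x,\mu)$. In polar coordinates $x=\exp_\mu(r\theta)$, we have $V(dx)=G_\mu(x)r^{d-1}dr\,d\theta$.

### 2.1. Mixture density models on $M$

Fix $r_1<r_*$ and restrict bandwidths to $(0,r_1]$. We consider profiles

$$(2.1)\qquad \mathcal X(t)=(1-t^2)_+^s\,q(t^2),\qquad \int_{\mathbb R^d}\mathcal X(\|y\|)\,dy=1,$$

where $s>0$ and $q$ is smooth and positive on $[0,1]$. A constant $q$ with $s=1,2,3$ gives the Epanechnikov, biweight and triweight kernels. The two models of [4] are

$$(2.2)\qquad f(x;P,\sigma)=\int K(x;\mu,\sigma)P(d\mu),\qquad (P,\sigma)\sim DP(\omega P_0)\otimes\pi_1,$$

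$$(2.3)\qquad f(x;Q)=\int K(x;\mu,\sigma)Q(d\mu\,d\sigma),\qquad Q\sim DP(\omega Q_0).$$

We write $\Pi$ for either prior. It does not depend on $n$. The following condition is assumed only where stated.

**(A)** $P_0\ge cV$, and $\pi_1$ has a density at least $c\sigma^\kappa$ on $(0,r_1]$, for some $c>0$ and $\kappa\ge0$. In (2.3), $Q_0=P_0\otimes\pi_1$.

Throughout, $X_1,X_2,\dots$ are iid from a distribution $F_0$ with a **strictly positive** continuous density $f_0$. Let $\Pi_n$ be the posterior given $n$ observations, and let $\hat f_n=\int f\,d\Pi_n$ be the Bayes estimate. The Hellinger distance is $h(f,g)=\|\sqrt f-\sqrt g\|_2$, so $\|f-g\|_1\le2h(f,g)$ for densities. Hölder spaces are denoted by $C^\beta$. Positive constants $c,C$ may depend on $M,r_1,\mathcal X,f_0$, the prior and any fixed exponents.

DEFINITION 2.1. The *average KL risk* of the Bayes estimate is

$$R_n=\frac1n\sum_{i=0}^{n-1}E\int f_0\log(f_0/\hat f_i)\,dV.$$

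We set $R_n=\infty$ if the marginal likelihood vanishes with positive probability.

### 2.2. Location mixtures

For $d\ge2$, put

$$\alpha_-=\frac12+\frac{2s+1}{2d},\qquad \alpha_+=\frac12+\frac{2s+1}{d-1},$$

and $a_\pm=\alpha_\pm/(2\alpha_\pm+1)$. Thus

$$a_-=\frac14+\frac{2s+1}{8d+8s+4},\qquad a_+=\frac14+\frac{2s+1}{4d+8s}.$$

For a probability $P$ on $M$, let $S(P)=\sum_\mu P(\{\mu\})^2$. If $P$ is supported on $N$ points, then $S(P)\ge1/N$.

THEOREM 2.1. *Let $d\ge2$.*

*(a) Suppose $r_1\le r_*/4$ and $f_0\in C^\beta$ with $\beta\ge s+(d+1)/2$. For each $\alpha>\alpha_+$ there is $c>0$ such that, for all probabilities $P$ and all $\sigma\in(0,r_1]$,*

$$h\big(f(\cdot;P,\sigma),f_0\big)\ge c\,S(P)^\alpha.$$

*(b) Suppose $f_0\in C^\infty$ and $0<\alpha<\alpha_-$. For all large $N$, there are $P$ supported on at most $N$ points and $\sigma\in[N^{-2},r_1]$ with $\|f(\cdot;P,\sigma)-f_0\|_\infty\le N^{-\alpha}$.*

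THEOREM 2.2. *Consider model (2.2) with $d\ge2$.*

*(a) Under the assumptions of Theorem 2.1(a), for arbitrary $\omega,P_0,\pi_1$ and every $a>a_+$, we have $R_n\ge n^{-2a}$ for all large $n$.*

*(b) If (A) holds and $f_0\in C^\infty$, then for every $a<a_-$ we have $R_n\le n^{-2a}$ for all large $n$, and $\Pi_n\{h(f,f_0)\le n^{-a}\}\to1$ almost surely.*

*(c) Under both sets of assumptions, $\Pi_n\{h(f,f_0)\le n^{-a}\}\to0$ almost surely for every $a>\alpha_+/(2\alpha_-+1)$.*

Part (a) concerns the posterior mean, so averaging posterior draws does not remove the obstruction.

### 2.3. Location-scale mixtures

The next two theorems hold for every $d\ge1$ and every $r_1<r_*$.

THEOREM 2.3. *(a) Suppose $f_0\in C^\beta$ with $\beta>0$ and $\beta\ne d(s+1)$. Let $\alpha=\min(\beta/d,\,s+1)$. For all large $N$, there is $Q$ supported on at most $N$ points of $M\times[N^{-2},r_1]$ with $\|f(\cdot;Q)-f_0\|_\infty\le CN^{-\alpha}$.*

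*(b) For the Epanechnikov kernel and $f_0\in C^2$, every nonnegative combination $f$ of $N$ kernels, with arbitrary centers and bandwidths in $(0,r_1]$, satisfies $\|f-f_0\|_1\ge cN^{-2}$.*

THEOREM 2.4. *Consider model (2.3).*

*(a) Assume (A), let $f_0$ and $\alpha$ be as in Theorem 2.3(a), and put $\epsilon_n=(\log n/n)^{\alpha/(2\alpha+1)}$. Then $R_n\le C\epsilon_n^2$ for all large $n$, and $\Pi_n\{h(f,f_0)\le C\epsilon_n\}\to1$ almost surely.*

*(b) For the Epanechnikov kernel, $f_0\in C^2$ and arbitrary $\omega,Q_0$, we have $R_n\ge c(\log n/n)^{4/5}$ for all large $n$.*

*(c) For the Epanechnikov kernel, under (A), and for $f_0\in C^\beta$ with $\beta>2d$,*

$$\Pi_n\Big\{c\Big(\frac{\log n}n\Big)^{2/5}\le\|f-f_0\|_1\le2h(f,f_0)\le C\Big(\frac{\log n}n\Big)^{2/5}\Big\}\to1\quad\text{almost surely.}$$

For $\beta<d(s+1)$, the rate in (a) is $(\log n/n)^{\beta/(2\beta+d)}$. Hence Epanechnikov location-scale mixtures adapt up to smoothness $2d$ and no further.

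COROLLARY 2.5. *Let $d\ge4$, $r_1\le r_*/4$, and $f_0\in C^\beta$ with $\beta>d(s+1)$. For large $n$, the risk $R_n$ under any prior (2.2) exceeds the risk under any prior (2.3) satisfying (A) by at least a factor $n^\gamma$, for some $\gamma>0$.*

PROOF. We have $\alpha_+<s+1$ exactly when $d>3$. Compare Theorem 2.2(a) with Theorem 2.4(a). $\square$

REMARK 2.1. The saturation comes from the edge of the kernel. Suppose instead that $y\mapsto\mathcal X(\|y\|)$ is a $C^\infty$ density supported in the unit ball. Then Lemma 4.4 below applies with $\Phi=K$, and truncating its series gives Theorem 2.3(a) with $\alpha=\beta/d$ for every $\beta$. Theorem 2.4(a) follows with the same $\alpha$. So neither curvature nor compact support prevents adaptation.

REMARK 2.2. Two questions remain open here. We do not close the gap between $a_-$ and $a_+$, and we prove a matching lower bound for location-scale mixtures only for the Epanechnikov kernel.

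## 3. Application to the unit sphere and the planar shape space

On $S^d$, we have $r_*=\pi$ and $G=(\sin r/r)^{d-1}$ at distance $r$. The lower bounds for the location model apply to bandwidths up to $\pi/4$.

The planar shape space $\Sigma_2^k=\mathbb CP^{k-2}$ has $d=2k-4$, $r_*=\pi/2$ and $G=(\sin r/r)^{2k-5}\cos r$. With bandwidths up to $\pi/8$, Corollary 2.5 therefore applies to four or more landmarks. Table 1 gives the exponents. The gorilla skulls analyzed in [4] have $k=8$.

TABLE 1. Rate exponents of $\sqrt{R_n}$ on $\Sigma_2^k$ for the Epanechnikov kernel, under (A), with $r_1\le\pi/8$ and $f_0\in C^\infty$.

| $k$ | Location: at least | Location: at most | Location-scale |
|---|---|---|---|
| 4 | 7/22 ≈ 0.318 | 3/8 = 0.375 | 2/5 |
| 5 | 3/10 = 0.300 | 11/32 ≈ 0.344 | 2/5 |
| 8 | 5/18 ≈ 0.278 | 17/56 ≈ 0.304 | 2/5 |
| $k\to\infty$ | 1/4 | 1/4 | 2/5 |

On $\Sigma_2^k$, Bhattacharya and Dunson replace (1.1) by the complex Watson kernel, for tractability. That kernel is smooth, and our lower bounds do not apply to it.

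## 4. Appendix

We record two facts about the kernel. By the symmetry of $G$,

$$T_\sigma u(x):=\int K(x;\mu,\sigma)u(\mu)V(d\mu)=\int_{T_xM}\mathcal X(\|y\|)\,u(\exp_x\sigma y)\,dy.$$

Differentiating in a local orthonormal frame gives, for each $i\ge0$,

$$(4.1)\qquad\|T_\sigma u\|_{C^i}\le C\|u\|_{C^i},\qquad\|T_\sigma u-u\|_{C^i}\le C\sigma\|u\|_{C^{i+1}}.$$

This holds for any normalized nonnegative profile supported in $[0,1]$. Second, for $\sigma,\sigma'\in[\tau,r_1]$,

$$(4.2)\qquad|K(x;\mu,\sigma)-K(x';\mu',\sigma')|\le C\tau^{-C}\{d_g(x,x')+d_g(\mu,\mu')+|\sigma-\sigma'|\}^{\min(s,1)}.$$

### 4.1. Proof of Theorem 2.1

For part (a), fix $\sigma\le r_1\le r_*/4$ and divide all distances by $\sigma$. The injectivity radius becomes at least $4$, the volume becomes $\tilde V=\sigma^{-d}V$, and the kernel becomes $\tilde K_\nu=\sigma^dK(\cdot;\nu,\sigma)$.

In normal coordinates the new metric has coefficients $g_{ij}(\sigma y)$, which are smooth up to $\sigma=0$. The local geometry therefore depends smoothly on a compact set of parameters: the base point, a frame, and $\sigma\in[0,r_1]$. All constants below are uniform in these parameters.

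Let $\chi$ be a smooth real function supported in $[7/8,9/8]$ and equal to $1$ near $1$. For $\mu,\nu\in M$, let $t$ be their rescaled distance. Write $x=\exp_\nu(\rho\theta)$ with $\theta\in S^{d-1}$, and let $r$ be the rescaled distance from $x$ to $\mu$.

LEMMA 4.1. *Let $B(\rho,\theta)$ be $\chi(r)\chi(\rho)\rho^{d-1}$, or this function times $G_\nu(x)$. For $\lambda\ge0$,*

$$\int_{S^{d-1}}e^{-i\lambda r}B\,d\theta=e^{-i\lambda\rho}A_1(\rho)+e^{i\lambda\rho}A_2(\rho),$$

*where $A_1,A_2$ are supported in $[7/8,9/8]$ and satisfy $|\partial_\rho^jA_l|\le C_j(1+\lambda t)^{-(d-1)/2}$ for all $j\ge0$.*

PROOF. We may assume $t\le9/4$, since otherwise $B=0$. Write $\mu=\exp_\nu(t\theta_0)$ and $r=\rho+tz$. Near the support of $B$, the function $z$ is smooth in all variables, including at $t=0$, where $z=-\langle\theta,\theta_0\rangle$.

We claim that the only possible critical points of $\theta\mapsto z$ there are $\pm\theta_0$, and that they are nondegenerate. This is clear for $t=0$. For $t>0$, at a critical point the unit gradients of $r$ and $\rho$ are parallel. Hence $\mu=\exp_\nu\{(\rho\pm r)\theta\}$, and injectivity gives $\theta=\pm\theta_0$.

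Up to sign, the Hessian of $r$ on the sphere about $\nu$ sends a tangent vector $w$ to $J_\mu'-J_\nu'$, evaluated at $x$. Here $J_\mu$ and $J_\nu$ are the Jacobi fields along this geodesic that equal $w$ at $x$ and vanish at $\mu$ and $\nu$ respectively. A null vector would give $J_\mu=J_\nu$, making $\mu$ conjugate to $\nu$. This is impossible because $t<4$, and the claim follows.

We now use stationary phase with parameters [21, Section 1.1], with large parameter $\lambda t$. It states that a nondegenerate critical point contributes the exponential at its critical value, times an amplitude whose parameter derivatives are all $O((1+\lambda t)^{-(d-1)/2})$. The rest of the sphere contributes $e^{-i\lambda\rho}$ times an amplitude that decreases rapidly in $\lambda t$, along with its derivatives.

For $t\le1/2$, the critical values of $r$ are $\rho\pm t$. For $1/2\le t\le3/2$, no critical point lies in the support of $B$. For $3/2\le t\le9/4$, the only relevant critical value is $t-\rho$. Each case has the stated form. $\square$

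Fix $0<b<(d-1)/2$. For $0<\ell\le1$, define the test function

$$\psi_\mu(x)=\chi(r)\int_0^\infty\lambda^{b+s}e^{-\lambda\ell}e^{-i\lambda(r-1)}\,d\lambda.$$

LEMMA 4.2. *There is a complex constant $\zeta\ne0$ such that the following hold uniformly in $\mu,\nu,\sigma,\ell$.*

1. *If $\beta\ge s+(d+1)/2$, then $|\int\psi_\mu u\,d\tilde V|\le C\|u\|_{C^\beta}$. The norm is taken in rescaled normal coordinates on the ball of radius $2$ about $\mu$.*
2. $\operatorname{Re}\big(\zeta^{-1}\int\psi_\mu\tilde K_\nu\,d\tilde V\big)\ge c(\ell+t)^{-b}-C$.
3. $|\int\psi_\mu\bar\psi_\nu\,d\tilde V|\le C\ell^{-b-2s-1}(\ell+t)^{-b}$.

PROOF. For (1), use polar coordinates about $\mu$ and integrate over the angle. The remaining integral in $r$ is the Fourier transform of a compactly supported $C^\beta$ function, so it is $O((1+\lambda)^{-\beta})$. Since $\beta>b+s+1$, the integral in $\lambda$ is bounded.

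For the other parts, put $D=\ell+t$. One of $\ell/D$ and $t/D$ is at least $1/2$, so

$$(4.3)\qquad v^{b-1}e^{-v\ell/(2D)}(1+vt/D)^{-(d-1)/2}\le Cv^{b-1}(1+v)^{-(d-1)/2}.$$

The right side is integrable over $v>0$.

For (2), the function $(1-\chi(\rho))\tilde K_\nu$ is smooth, so it contributes $O(1)$ by (1). The remaining part is

$$W=\int_0^\infty\lambda^{b+s}e^{-\lambda\ell}J(\lambda)\,d\lambda,\qquad J(\lambda)=\iint\mathcal X(\rho)e^{-i\lambda(r-1)}\chi(r)\chi(\rho)\rho^{d-1}\,d\theta\,d\rho.$$

For smooth $A$ supported in $[7/8,9/8]$, the endpoint expansion [12, Section 2.8] gives, as $\lambda\to\infty$,

$$(4.4)\qquad\int\mathcal X(\rho)A(\rho)e^{-i\lambda(\rho-1)}d\rho=\zeta A(1)\lambda^{-s-1}+O(\lambda^{-s-2}),$$

with $\zeta=2^sq(1)\Gamma(s+1)e^{i\pi(s+1)/2}$. The remainder is controlled by finitely many derivatives of $A$. Lemma 4.1, (4.4) and its complex conjugate yield

$$|J(\lambda)|\le C\lambda^{-s-1}(1+\lambda t)^{-(d-1)/2}.$$

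Substituting $\lambda=v/D$ and using (4.3), we obtain $|W|\le CD^{-b}$.

Now take any sequence of configurations with $D\to0$ and $(\ell/D,t/D)\to(\ell',t')$. For fixed $v$ and $\lambda=v/D$, apply (4.4) to

$$A(\rho)=\int e^{-i\lambda tz}\chi(r)\chi(\rho)\rho^{d-1}d\theta,$$

whose derivatives stay bounded because $\lambda t\le v$. This gives $\lambda^{s+1}J(\lambda)\to\zeta\int e^{ivt'\theta_1}d\theta$. By (4.3) and dominated convergence,

$$\zeta^{-1}D^bW\to\Lambda(\ell',t'):=\int_0^\infty v^{b-1}e^{-v\ell'}\int_{S^{d-1}}e^{ivt'\theta_1}\,d\theta\,dv.$$

The function $\Lambda$ is continuous on the segment $\ell'+t'=1$. For $\ell'>0$ it is the Fourier transform of $\|\xi\|^{b-d}e^{-\ell'\|\xi\|}$ at a point of norm $t'$. It is therefore a fixed positive multiple of the Poisson integral of $\|y\|^{-b}$ at height $\ell'$ above that point. This Poisson integral is positive, and it tends to $1$ as $(\ell',t')\to(0,1)$. Hence $\inf\Lambda>0$.

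It follows that $\operatorname{Re}(\zeta^{-1}W)\ge cD^{-b}$ for $D$ below some $D_0>0$. For $D\ge D_0$, both $W$ and $D^{-b}$ are bounded. This proves (2).

For (3), expand both test functions, apply Lemma 4.1, and integrate by parts twice in $\rho$. The integral is at most

$$C\iint(\lambda\lambda')^{b+s}e^{-(\lambda+\lambda')\ell}(1+\lambda t)^{-(d-1)/2}(1+|\lambda-\lambda'|)^{-2}\,d\lambda'\,d\lambda.$$

Use $(\lambda')^{b+s}e^{-\lambda'\ell}\le C\ell^{-b-s}$ and $\lambda^{s+1}e^{-\lambda\ell/2}\le C\ell^{-s-1}$. Then integrate in $\lambda'$ and apply (4.3). $\square$

PROOF OF THEOREM 2.1(a). Choose $b<(d-1)/2$ with $2\alpha=1+(2s+1)/b$. We may assume $S=S(P)>0$. Put

$$\Psi=\int\psi_\mu\,P(d\mu),\qquad I=\iint(\ell+t)^{-b}P(d\mu)P(d\nu),\qquad e=\sigma^d\{f(\cdot;P,\sigma)-f_0\}.$$

The rescaled $C^\beta$ norms of $\sigma^df_0$ are bounded, so Lemma 4.2 gives

$$\operatorname{Re}\Big(\zeta^{-1}\int\Psi e\,d\tilde V\Big)\ge cI-C,\qquad\int|\Psi|^2d\tilde V\le C\ell^{-b-2s-1}I.$$

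The diagonal $\mu=\nu$ shows that $I\ge S\ell^{-b}$. Take $\ell^b=\delta S$, with $\delta$ so small that $I\ge1/\delta$ implies $cI-C\ge cI/2$. By the Cauchy-Schwarz inequality,

$$\int e^2d\tilde V\ge c\,\ell^{b+2s+1}I\ge c\,S\ell^{2s+1}\ge cS^{2\alpha}.$$

The two $\tilde V$-densities $\sigma^df(\cdot;P,\sigma)$ and $\sigma^df_0$ are uniformly bounded. Hence $h^2(f(\cdot;P,\sigma),f_0)\ge c\int e^2d\tilde V$. $\square$

PROOF OF THEOREM 2.1(b). We return to the original metric. Fix a large integer $m$ and put $u=\sum_{i<m}(\mathrm{Id}-T_\sigma)^if_0$. The operator $T_\sigma$ preserves integrals. So by (4.1), for small $\sigma$ the function $u$ is a uniformly bounded probability density, and $\|T_\sigma u-f_0\|_\infty\le C\sigma^m$.

Partition $M$ into the Voronoi cells of a maximal $\eta$-separated set. Each cell has diameter at most $2\eta$ and volume of order $\eta^d$. Replace $uV$ by a finitely supported $P'$ with the same cell masses and with $\|f(\cdot;P',\sigma)-T_\sigma u\|_\infty\le\sigma^m$.

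Fix an integer $R>s+1$. In each cell, consider the nonnegative measures on the atoms of $P'$ that have the same moments of degree less than $R$ as $P'$, in normal coordinates. They form a polytope whose vertices have a bounded number of atoms. Choose a random vertex whose mean is the restriction of $P'$, independently across cells. The sum $P$ is a probability, and it has at most $N$ atoms when $\eta$ is a suitable multiple of $N^{-1/d}$.

Fix $x$. Only cells meeting the ball of radius $\sigma$ about $x$ contribute to $f(x;P,\sigma)-f(x;P',\sigma)$. For each $j\ge0$, at most $C\eta^{1-d}$ of them lie at a distance between $j\eta$ and $(j+1)\eta$ from its boundary. Each of these contributes a centered variable bounded by

$$C\sigma^{-L}\eta^{d+s}(1+j)^{s-R},$$

where $L$ does not depend on $m$. For bounded $j$ this follows from the size of $K$. For larger $j$ it follows from Taylor's theorem and the bound $|\nabla_\mu^RK|\le C\sigma^{-L}(\sigma-d_g(x,\mu))^{s-R}$.

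The squared bounds sum to at most $C\sigma^{-2L}\eta^{d+2s+1}\le C\sigma^{-2L}N^{-2\alpha_-}$. Take $\sigma=N^{-\alpha_-/m}$. Apply Hoeffding's inequality on a grid of polynomially many points $x$, and extend to $M$ by (4.2). Some realization of $P$ then satisfies

$$\|f(\cdot;P,\sigma)-f_0\|_\infty\le CN^{-\alpha_-(1-L/m)}\sqrt{\log N}.$$

A sufficiently large $m$ completes the proof. $\square$

### 4.2. Proof of Theorem 2.3

Let $H$ be a probability with a smooth density compactly supported in $(1/2,1)$. Set

$$\Phi(x;\mu,\tau)=\int K(x;\mu,\tau v)H(dv).$$

This is a kernel of the form (1.1) with profile $\varphi(t)=\int v^{-d}\mathcal X(t/v)H(dv)$. The function $\varphi(\|y\|)$ is $C^\infty$ on $\mathbb R^d$. For $\|y\|<1/2$ this follows from (2.1), and for $y\ne0$ from the change of variable $v\mapsto t/v$. Hence the derivatives of $\Phi$ of order $i$ in $(x,\mu)$ are $O(\tau^{-d-i})$.

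LEMMA 4.3. *For each $k\ge1$ there is a probability $H_k$ on $[1/2,1]$, supported on at most $Ck$ points, such that*

$$\Big|\Phi(x;\mu,\tau)-\int K(x;\mu,\tau v)H_k(dv)\Big|\le Ck^{-s-1}\tau^{-d}\,1\{d_g(x,\mu)<\tau\}.$$

PROOF. Fix an integer $R>s+1$ and split $[1/2,1]$ into $k$ equal intervals. On each, Carathéodory's theorem replaces $H$ by a nonnegative measure with a bounded number of atoms and the same moments of degree less than $R$.

The function $v\mapsto v^{-d}\mathcal X(t/v)$ vanishes for $v\le t$. For $v>t$, its $i$th derivative is $O((v-t)^{s-i})$. The intervals within $1/k$ of $t$ therefore contribute an error $O(k^{-s-1})$. The others contribute at most $C\sum_{j\ge1}k^{-1-R}(j/k)^{s-R}\le Ck^{-s-1}$. $\square$

LEMMA 4.4. *Let $f_0\in C^\beta$ be strictly positive. There are $\vartheta\in(0,1)$, bandwidths $\tau_j\le r_1$ of order $\vartheta^j$, and nonnegative measures $\Gamma_j$ supported on at most $C\vartheta^{-jd}$ points, such that*

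$$f_0=\sum_{j\ge0}\int\Phi(\cdot;\mu,\tau_j)\Gamma_j(d\mu),\qquad\sup_x\Gamma_j\{\mu:d_g(x,\mu)<\tau_j\}\le C\vartheta^{j\beta}\tau_j^d.$$

PROOF. In this proof, $T_\tau$ is defined with $\Phi$ in place of $K$. Fix an integer $m>\beta$. For $0<\eta\le1$ put $\|u\|_{(\eta)}=\|u\|_\infty+\eta^m\|u\|_{C^m}$. By interpolation, $\eta\|u\|_{C^1}\le C\|u\|_{(\eta)}$.

Let $u\ge0$ be smooth and let $\delta\le1$. Partition $M$ into at most $C(\delta\tau)^{-d}$ cells $A_l$ of diameter at most $\delta\tau$, pick $\mu_l\in A_l$, and set

$$(4.5)\qquad v=\sum_l\Big(\int_{A_l}u\,dV\Big)\Phi(\cdot;\mu_l,\tau).$$

The derivative bounds and the support of $\Phi$ give $\|v-T_\tau u\|_{C^i}\le C\delta\tau^{-i}\|u\|_\infty$ for $i\le m$.

Take $\tau=\vartheta^m\eta$ and $\delta=\vartheta^{m(m+1)}$. Together with (4.1), this gives $\|u-v\|_\infty\le C\vartheta^m\|u\|_{(\eta)}$ and $\eta^m\|u-v\|_{C^m}\le C\|u\|_{(\eta)}$, with $C$ independent of $\vartheta$ and $\eta$. Since $m>\beta$, we can fix $\vartheta$ so small that $\vartheta^m\le r_1$ and

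$$(4.6)\qquad\|u-v\|_{(\vartheta\eta)}\le C\vartheta^m\|u\|_{(\eta)}\le\tfrac16\vartheta^\beta\|u\|_{(\eta)}.$$

Let $\eta_j=\eta_0\vartheta^j$. Mollify $f_0$ in charts at scale $\eta_j$, using a kernel with enough vanishing moments. This gives smooth $g_j$ with $\|g_j-f_0\|_\infty\le C\eta_j^\beta$ and $\|g_j\|_{C^m}\le C\eta_j^{\beta-m}$. Thus $\|g_j-g_{j-1}\|_{(\eta_j)}\le b_j/2$, where $b_j=C_1\eta_j^\beta$ and $C_1$ does not depend on $\eta_0$.

Because $\min f_0>0$, we may choose $\eta_0$ so small that $u_0=g_0-\sum_{j\ge1}b_j$ is nonnegative. Apply (4.5) to $u_0$, taking first $\tau$ and then $\delta$ small. This gives $v_0$ with $\|u_0-v_0\|_{(\eta_1)}\le b_1/2$. For $j\ge1$ define

$$u_j=b_j+(g_j-g_{j-1})+(u_{j-1}-v_{j-1}),$$

and let $v_j$ be its approximation in (4.6) with $\eta=\eta_j$.

If $\|u_{j-1}-v_{j-1}\|_{(\eta_j)}\le b_j/2$, then $u_j\ge0$ and $\|u_j\|_{(\eta_j)}\le3b_j$. By (4.6), $\|u_j-v_j\|_{(\eta_{j+1})}\le b_{j+1}/2$, so the induction continues. Finally,

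$$\sum_{j\le J}v_j=g_J-\sum_{j>J}b_j-(u_J-v_J)\to f_0$$

uniformly. Let $\Gamma_j$ carry the coefficients of $v_j$. The bound on $\Gamma_j$ follows from $\|u_j\|_\infty\le C\vartheta^{j\beta}$. $\square$

PROOF OF THEOREM 2.3(a). Put $p=s+1$ and $L_j=\vartheta^{-j}$. At level $j$ of Lemma 4.4, apply Lemma 4.3 with $k=k_j$, or discard the level if $k_j=0$. This uses at most $C\sum_jL_j^dk_j$ kernels. The uniform error is at most $C\sum_jL_j^{-\beta}(1+k_j)^{-p}$.

Choose $\gamma$ strictly between $d$ and $\beta/p$. If $\beta>dp$, take $k_j=\lfloor NL_j^{-\gamma}\rfloor$. Then the count is $O(N)$, and the error is at most $CN^{-p}\sum_jL_j^{\gamma p-\beta}=O(N^{-p})$.

If $\beta<dp$, take $k_j=\lfloor(N^{1/d}/L_j)^\gamma\rfloor$. Both sums are then dominated by the terms with $L_j$ of order $N^{1/d}$. The count is $O(N)$ and the error is $O(N^{-\beta/d})$.

In both cases all bandwidths are at least $cN^{-1/d}$, and the total weight is $1+O(N^{-\alpha})$. Normalize the weights and rescale $N$ by a constant. $\square$

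PROOF OF THEOREM 2.3(b). Inside its supporting ball $B$, the kernel equals $c_d\sigma^{-d-2}(\sigma^2-r^2)/G_\mu$, where $r=d_g(\cdot,\mu)$. Its derivatives of order at most three are $O(\sigma^{-d-2})$ there. The divergence theorem gives

$$(4.7)\qquad\int_B\Delta K\,dV=-2c_d|S^{d-1}|\sigma^{-2}\le-c_1.$$

Also, $\Delta\{(\sigma^2-r^2)/G_\mu\}=-2d+O(\sigma)$ on $B$. So there is $\sigma_0>0$ such that

$$(4.8)\qquad\Delta K\le-c_d\sigma^{-d-2}\ \text{ on }B\quad\text{whenever }\sigma\le\sigma_0.$$

Let $A_\ell u(x)$ be the average of $u(\exp_x\ell\theta)$ over unit vectors $\theta$, and put $D_\ell=2d\ell^{-2}(A_\ell-\mathrm{Id})$. The geodesic flow preserves the Liouville measure. Hence $\int D_\ell u\,dV=0$ and $\|D_\ell u\|_1\le4d\ell^{-2}\|u\|_1$.

Write $f=\sum_{j\le N}w_jK_j$, with supporting balls $B_j$. Take $\ell=\delta/N$ for a small constant $\delta$, and let

$$U=\{x:|d_g(x,\mu_j)-\sigma_j|>\ell\text{ for all }j\}.$$

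Then $V(U^c)\le C\delta$. On $U\setminus B_j$ we have $D_\ell K_j=0$. On $U\cap B_j$, Taylor's theorem gives $D_\ell K_j=\Delta K_j+O(\ell\sigma_j^{-d-2})$.

If $\sigma_j>\sigma_0$, then (4.7) yields $\int_UD_\ell K_j\le-c_1+C\delta$. If $\sigma_j\le\sigma_0$ and $\delta$ is small, then (4.8) yields $D_\ell K_j\le-cK_j$ on $U$. So for all small $\delta$ and all $j$, we have $\int_UD_\ell K_j\le-c_2\int_UK_j$, with $c_2>0$ independent of $\delta$. Summing with the nonnegative weights,

$$\int_UD_\ell f\le-c_2\int_Uf\le-c_2\big(1-C\delta-\|f-f_0\|_1\big).$$

Since $f_0\in C^2$, we have $|D_\ell f_0|\le C$, so $\int_UD_\ell f_0=-\int_{U^c}D_\ell f_0\ge-C\delta$. Subtracting,

$$(4d\ell^{-2}+c_2)\|f-f_0\|_1\ge c_2-C\delta.$$

Fixing $\delta$ small proves the result. $\square$

### 4.3. Proofs of Theorems 2.2 and 2.4

The lemmas in this section apply to either model. Let $\mathcal F_{n,N}$ consist of the mixtures in the model whose mixing measure gives mass at least $1-n^{-3}$ to some $N$ points. In the stick-breaking representation [19], minus the logarithm of the mass left after $N$ steps is gamma distributed with shape $N$ and rate $\omega$. So for fixed $\gamma>0$, $N\ge n^\gamma$ and large $n$,

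$$(4.9)\qquad\Pi(\mathcal F_{n,N}^c)\le(3\omega\log n)^N/N!\le\exp(-\tfrac12\gamma N\log n).$$

LEMMA 4.5. *There is a constant $A$ with the following property. If $n$ is large, $N\ge1$ and $n\epsilon^2\ge AN\log n$, then there is $E_n\subset M^n$ such that $F_0^n(E_n^c)\le Cn^{-2}$ and*

$$\int_{E_n}\prod_if(x_i)\,dV^n\le e^{-n\epsilon^2/16}\quad\text{for all }f\in\mathcal F_{n,N}\text{ with }h(f,f_0)\ge\epsilon.$$

PROOF. We may assume $\epsilon^2\le2$, so that $N\le n/2$. Write $f=f'+f''$, where $f''$ collects those of the $N$ main components whose bandwidth is below $n^{-4}$. By (4.2), there is a set $\mathcal G$ of at most $n^{CN}$ nonnegative functions such that every $f'$ is within $2n^{-3}$ in $L^1$ of some $g\in\mathcal G$. Define

$$\phi_g=\{f_0/(g+f_0/n)\}^{1/2}\le\sqrt n,\qquad\rho_g=\int f_0\phi_g^{-1}dV.$$

Suppose $h(f,f_0)\ge\epsilon$ and $g$ approximates $f'$. We have $g\le f+|g-f'|$ and $h(f,f+f_0/n)\le n^{-1/2}$. Therefore

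$$\rho_g\le1+\frac1{2n}-\frac12(\epsilon-n^{-1/2})^2+(2n^{-3})^{1/2}\le1-\frac{\epsilon^2}3,$$

$$\int f'\phi_g\,dV\le\rho_g+2n^{-5/2}\le1-\frac{\epsilon^2}4.$$

Let $E_n$ be the event that the observations are pairwise more than $2n^{-4}$ apart, and that $\prod_i\phi_g(X_i)\ge1$ for every $g\in\mathcal G$ with $\rho_g\le1-\epsilon^2/3$. By Markov's inequality,

$$F_0^n(E_n^c)\le Cn^{-2}+n^{CN}e^{-n\epsilon^2/3}.$$

On $E_n$, the support of each component of $f''$ contains at most one observation. So when $\prod_i(f'+f'')(x_i)$ is expanded, the terms with more than $N$ factors $f''$ vanish. Multiplying by $\prod_i\phi_g(x_i)\ge1$ and integrating gives

$$\int_{E_n}\prod_if(x_i)\,dV^n\le\sum_{j\le N}\binom njn^{j/2}(1-\epsilon^2/4)^{n-j}\le n^{3N}e^{-n\epsilon^2/8}.$$

Both claims follow for large $A$. $\square$

For $\alpha>0$, put $\epsilon_n=(\log n/n)^{\alpha/(2\alpha+1)}$ and $N_n=\lceil(n/\log n)^{1/(2\alpha+1)}\rceil$. Then $N_n^{-\alpha}\sim\epsilon_n$ and $N_n\log n\sim n\epsilon_n^2$. Let $m_n$ be the prior predictive distribution of $n$ observations. By the chain rule, $nR_n=KL(F_0^n,m_n)$.

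LEMMA 4.6. *Suppose that, for all large $n$ and $1\le N\le n$, every $f\in\mathcal F_{n,N}$ satisfies $h(f,f_0)\ge c_0N^{-\alpha}$. Then $R_n\ge c\epsilon_n^2$ for all large $n$.*

PROOF. Take $N=\lfloor\delta N_n\rfloor$ and $\epsilon=c_0N^{-\alpha}$, with $\delta$ so small that $n\epsilon^2\ge AN\log n$. Lemma 4.5 and (4.9) give $m_n(E_n)\le2e^{-cn\epsilon_n^2}$. The data processing inequality then gives

$$nR_n\ge F_0^n(E_n)\log\{1/m_n(E_n)\}-\log2\ge cn\epsilon_n^2.\qquad\square$$

LEMMA 4.7. *Assume (A). Suppose that for all large $N$ the model contains a mixture of at most $N$ kernels, with bandwidths at least $N^{-2}$, that is uniformly within $CN^{-\alpha}$ of $f_0$. Then $R_n\le C\epsilon_n^2$ for all large $n$. Moreover, for some integers $B_1,B_2$,*

$$\Pi_n\{f\in\mathcal F_{n,B_1N_n}:h(f,f_0)\le B_2\epsilon_n\}\to1\quad\text{almost surely.}$$

PROOF. Let $N=N_n$ and consider model (2.3) first. For a large constant $D$, condition (A) allows us to partition $M\times(0,r_1]$ into cells of diameter at most $N^{-D}$ and base measure at least $N^{-C}$. At most $N$ cells contain atoms of the approximating mixture. Let $w_j$ be their weights.

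Represent the $Q$-masses of these cells and of their complement as normalized independent gamma variables $Y_j$ and $Y_0$. The shapes of the $Y_j$ lie in $[N^{-C},\omega]$, and that of $Y_0$ is at most $\omega$. So each of the events $w_j\le Y_j\le w_j+N^{-D-1}$ and $Y_0\le N^{-D}$ has probability at least $N^{-C}$.

Let $f_1\le f$ be the part of the mixture that comes from the selected cells. By (4.2), if $D$ is large, the set

$$\mathcal W=\Big\{\|f_1-f_0\|_\infty\le C\epsilon_n,\ \int f_1\,dV\ge1-\epsilon_n^2\Big\}$$

satisfies $\Pi(\mathcal W)\ge e^{-CN\log N}\ge e^{-Cn\epsilon_n^2}$. For model (2.2), partition $M$ instead and restrict $\sigma$ to an interval of length $N^{-D}$. This costs one more factor $N^{-C}$.

Put $Z(x)=\int\log(f_1/f_0)(x)\,d\Pi(\cdot\mid\mathcal W)$. Then $|Z|\le C\epsilon_n$. The inequality $\log(1+y)\ge y-y^2$, valid for small $|y|$, gives $EZ(X_1)\ge-C\epsilon_n^2$. By Jensen's inequality,

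$$\log\int\prod_i\frac f{f_0}(X_i)\,d\Pi\ge\log\Pi(\mathcal W)+\sum_iZ(X_i).$$

Taking expectations bounds $R_n$. By Hoeffding's inequality and the Borel-Cantelli lemma, the left side is almost surely at least $-C_1n\epsilon_n^2$ for all large $n$.

Choose $B_1$ so that (4.9) gives $\Pi(\mathcal F_{n,B_1N_n}^c)\le e^{-(C_1+2)n\epsilon_n^2}$. Then choose $B_2$, with $B_2^2\ge16(C_1+2)$, so that Lemma 4.5 applies with $N=B_1N_n$ and $\epsilon=B_2\epsilon_n$.

Integrate the likelihood ratio over the complement of the set in the statement, and multiply by $1_{E_n}$. The result has expectation at most $2e^{-(C_1+2)n\epsilon_n^2}$. By Markov's inequality and the Borel-Cantelli lemma, it is almost surely below $e^{-(C_1+1)n\epsilon_n^2}$ for all large $n$. Since $E_n$ also holds for all large $n$ almost surely, the lemma follows. $\square$

PROOF OF THEOREM 2.2. On $\mathcal F_{n,N}$, the Cauchy-Schwarz inequality gives $S(P)\ge1/(2N)$. By Theorem 2.1(a), $h(f,f_0)\ge cN^{-\alpha}$ there for every $\alpha>\alpha_+$. Lemma 4.6 with $\alpha$ close to $\alpha_+$ proves (a).

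Theorem 2.1(b) and Lemma 4.7, with an exponent $\alpha'$ just below $\alpha_-$, prove (b). They also show that the posterior concentrates on $\mathcal F_{n,N}$ with $N\le Cn^{1/(2\alpha'+1)}$. On that set $h(f,f_0)\ge cn^{-\alpha/(2\alpha'+1)}$, which proves (c). $\square$

PROOF OF THEOREM 2.4. Part (a) follows from Theorem 2.3(a) and Lemma 4.7. For the Epanechnikov kernel, Theorem 2.3(b) shows that every $f\in\mathcal F_{n,N}$, with $N\le n$ and $n$ large, satisfies

$$2h(f,f_0)\ge\|f-f_0\|_1\ge cN^{-2}-n^{-3}\ge\tfrac12cN^{-2}.$$

Lemma 4.6 with $\alpha=2$ proves (b). If $\beta>2d$, then Lemma 4.7 applies with $\alpha=2$ and gives the upper bound in (c). The last display with $N=B_1N_n$ gives the lower bound. $\square$

## References

[1] BARRON, A.R. (1999). Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems. *Bayesian Statistics* **6** 27-52.

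[2] BECK, J. (1984). Sums of distances between points on a sphere: an application of the theory of irregularities of distribution to discrete geometry. *Mathematika* **31** 33-41.

[3] BERENFELD, C., ROSA, P. & ROUSSEAU, J. (2022). Estimating a density near an unknown manifold: a Bayesian nonparametric approach. arXiv:2205.15717.

[4] BHATTACHARYA, A. & DUNSON, D. Nonparametric Bayesian density estimation on manifolds with applications to planar shapes. Manuscript, Duke University. A version appeared in *Biometrika* **97** (2010) 851-865; we refer to the manuscript.

[5] BHATTACHARYA, A. & DUNSON, D. (2012). Strong consistency of nonparametric Bayes density estimation on compact metric spaces with applications to specific manifolds. *Ann. Inst. Statist. Math.* **64** 687-714.

[6] BILYK, D., MASTRIANNI, M. & STEINERBERGER, S. (2023). Single radius spherical cap discrepancy via gegenbadly approximable numbers. arXiv:2308.00694.

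[7] BINETTE, O. & GUILLOTTE, S. (2018). Bayesian nonparametrics for directional statistics. arXiv:1807.00305.

[8] BOURGAIN, J. & LINDENSTRAUSS, J. (1988). Distribution of points on spheres and approximation by zonotopes. *Israel J. Math.* **64** 25-31.

[9] CANALE, A. & DE BLASI, P. (2017). Posterior asymptotics of nonparametric location-scale mixtures for multivariate density estimation. *Bernoulli* **23** 379-404.

[10] CASTILLO, I. (2008). Lower bounds for posterior rates with Gaussian process priors. *Electron. J. Statist.* **2** 1281-1299.

[11] DEVORE, R. & RON, A. (2010). Approximation using scattered shifts of a multivariate function. *Trans. Amer. Math. Soc.* **362** 6205-6229.

[12] ERDÉLYI, A. (1956). *Asymptotic Expansions*. Dover, New York.

[13] FALCONER, K.J. (1985). On the Hausdorff dimensions of distance sets. *Mathematika* **32** 206-212.

[14] GHOSAL, S., GHOSH, J.K. & VAN DER VAART, A.W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* **28** 500-531.

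[15] HANGELBROEK, T. & RON, A. (2010). Nonlinear approximation using Gaussian kernels. *J. Funct. Anal.* **259** 203-219.

[16] KRUIJER, W., ROUSSEAU, J. & VAN DER VAART, A.W. (2010). Adaptive Bayesian density estimation with location-scale mixtures. *Electron. J. Statist.* **4** 1225-1257.

[17] NAULET, Z. & ROUSSEAU, J. (2016). Tails assumptions and posterior concentration rates for mixtures of Gaussians. arXiv:1608.06536.

[18] PELLETIER, B. (2005). Kernel density estimation on Riemannian manifolds. *Statist. Probab. Lett.* **73** 297-304.

[19] SETHURAMAN, J. (1994). A constructive definition of Dirichlet priors. *Statist. Sinica* **4** 639-650.

[20] SHEN, W., TOKDAR, S.T. & GHOSAL, S. (2013). Adaptive Bayesian multivariate density estimation with Dirichlet mixtures. *Biometrika* **100** 623-640.

[21] SOGGE, C.D. (1993). *Fourier Integrals in Classical Analysis*. Cambridge University Press.
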